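# THE SMOOTHING DICHOTOMY FOR LONG-MEMORY MOVING AVERAGES UNDER SHARP MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the Nadaraya–Watson estimator when the design is independent and identically distributed and the errors are a function of the design and of a moving average whose coefficients vary regularly with index $-\beta\in(-1,-1/2)$. Let the innovations have $p\ge2$ moments, and let the errors have $q\ge2$ moments and power rank $m<1/(2\beta-1)$. Assume that the innovations satisfy Cramér's condition or that the coefficients vary smoothly. Under local conditions in the design variable, and with no smoothness in the latent variable, the smoothing dichotomy of Csörgő and Mielniczuk holds in all such models if and only if $(1-1/q)(1-1/(p\beta))>m(\beta-1/2)$. For arbitrary innovations and coefficients the inequality remains sufficient if the error function has one square integrable derivative in the latent variable, whereas boundedness and continuity are not enough.

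*Key words and phrases:* Kernel estimators, long-memory errors, moment conditions, moving averages, random-design regression, reduction principle, smoothing dichotomy.

## 1. Introduction

Let $\mathbf X,\mathbf X_1,\mathbf X_2,\ldots$ be independent vectors in $\mathbb R^d$ with a common density $f$, observed together with the responses
$$Y_i=g(\mathbf X_i)+G(Z_i,\mathbf X_i),\qquad i=1,2,\ldots, \tag{1.1}$$
where $g$ and $G$ are Borel functions and $E(G(Z_i,\mathbf X_i)\mid\mathbf X_i)=0$. The latent variables are
$$Z_i=\sum_{j=1}^\infty a_j\varepsilon_{i-j},\qquad a_j=L_0(j)j^{-\beta},\quad \tfrac12<\beta<1. \tag{1.2}$$
Here $L_0$ is slowly varying and eventually positive. The innovations are independent copies of a variable $\varepsilon$ with mean 0 and variance 1, and are independent of the design. We write $Z=Z_0$ and $\alpha=2\beta-1$, so that the covariances of $\{Z_i\}$ vary regularly with index $-\alpha$.

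Csörgő and Mielniczuk (2000) proved that the kernel estimator of $g$ has a Hermite limit for large bandwidths, a white noise limit for small ones, and the sum of the two on the borderline. For Gaussian $\{Z_i\}$, Csörgő and Mielniczuk (1999) needed only square integrability of $G$ in its first variable. For (1.2) the proof rests on the expansion of $\sum h(Z_i)$ due to Ho and Hsing (1996, 1997). It requires $E(\varepsilon^{\max(8,2m)})<\infty$, where $m$ is the power rank, and $m+2$ derivatives of a partial average of $G$ whose local suprema have four moments.

Mielniczuk and Wu (2004) and Kulik and Lorek (2011) later allowed dependent designs, which we do not consider. For the expansion itself, Wu (2006) reduced the number of innovation moments to at most four, keeping smoothness and local moment conditions on partial averages of $h$. Scheffel, Oesting and Stupfler (2025) give first-order expansions for functions of restricted growth and smooth innovation laws. Two obstructions are also known. For bounded $h$ of rank 2 or 3 and innovations of tail index $p\in(2,4)$, Surgailis (2004) found that a stable term of order $n^{1/(p\beta)}$ may dominate. For Gaussian $\{Z_i\}$ and $h(Z)$ of tail index $q<2$, Sly and Heyde (2008) found a competing term of order $n^{1/q}$.

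We determine exactly which moments guarantee the dichotomy. If $\varepsilon$ has $p$ moments and the errors have $q$ moments, the governing exponent is
$$\rho=\Big(1-\frac1q\Big)\Big(1-\frac1{p\beta}\Big). \tag{1.3}$$
Thus the two obstructions reinforce each other. Let $p,q\ge2$ and $m\alpha<1$. Under local conditions in the design variable, Theorem 1 gives the whole dichotomy when $\rho>m\alpha/2$. It needs no smoothness of $G$ in its first variable if $\varepsilon$ satisfies Cramér's condition or $a_{j+1}-a_j=O(a_j/j)$, and one derivative otherwise. It contains Theorems 1, 2, 3 and 2\* of Csörgő and Mielniczuk (2000). Theorem 1\* extends the large-bandwidth part to errors of infinite variance. Theorem 2 and its corollary show that the inequality $\rho>m\alpha/2$ cannot be relaxed, even to an equality. Theorem 3 shows that the one derivative cannot be omitted in general.

Section 2 sets out the conditions and a reduction principle for Borel functions, Section 3 states the theorems, and Section 4 gives the proofs.

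## 2. Preliminaries

For a kernel $K$ on $\mathbb R^d$ and bandwidths $b_n>0$, put $K_n(\mathbf y)=b_n^{-d}K(\mathbf y/b_n)$ and
$$\widehat f_n(\mathbf x)=\frac1n\sum_{i=1}^nK_n(\mathbf x-\mathbf X_i),\qquad \widehat g_n(\mathbf x)=\frac1{n\widehat f_n(\mathbf x)}\sum_{i=1}^nK_n(\mathbf x-\mathbf X_i)Y_i ,$$
with $\widehat g_n=0$ where $\widehat f_n=0$. Let $f_n=E\widehat f_n$ and $G_n(z,\mathbf x)=E(G(z,\mathbf X)K_n(\mathbf x-\mathbf X))$. The norm of $L^s(P)$ is denoted by $\|\cdot\|_s$.

Set $Y_{n,0}=n$ and
$$Y_{n,r}=\sum_{t=1}^n\ \sum_{1\le j_1<\cdots<j_r}\ \prod_{i=1}^ra_{j_i}\varepsilon_{t-j_i},\qquad r\in\mathbb N.$$
Let $a_{n,r}=n/\|Y_{n,r}\|_2$ if $r\alpha<1$, and $a_{n,r}=\infty$ otherwise. If $r\alpha<1$, then
$$a_{n,r}\sim C(r,\beta)\frac{n^{r\alpha/2}}{L_0^r(n)}\qquad\text{and}\qquad \frac{a_{n,r}}nY_{n,r}\xrightarrow{\mathcal D}Y_r^*, \tag{2.1}$$
where $Y_r^*$ is the value at 1 of the standard Hermite process of order $r$ (Surgailis (1982), Avram and Taqqu (1987)). Two moments suffice for (2.1). Indeed, if $\varepsilon$ is replaced by a standardized truncation whose correlation with $\varepsilon$ is $\varrho$, the two versions of $Y_{n,r}$ have correlation $\varrho^r$, and we may let $\varrho\to1$.

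Our first lemma makes the power rank meaningful without any smoothness. For related results on the Fisher information of convolutions, see Bobkov, Chistyakov and Götze (2014) and Bobkov (2024).

**Lemma 1.** *The variable $Z$ has an infinitely differentiable density $\varphi$. For every $A\in\mathbb N$,*
$$\varphi(z+v)\le C_A\big(\varphi(z)+|v|^A\big),\qquad z,v\in\mathbb R. \tag{2.2}$$
*Each derivative $\varphi^{(r)}$ vanishes wherever $\varphi$ does, and $\varphi^{(r)}(Z)/\varphi(Z)$ has moments of all orders.*

Hence, if $\|h(Z)\|_s<\infty$ for some $s>1$, we may define
$$J_r(h)=(-1)^r\int h(z)\varphi^{(r)}(z)\,dz,\qquad\text{and then}\quad |J_r(h)|\le C_{r,s}\|h(Z)\|_s. \tag{2.3}$$
The *power rank* of $h$ is $\inf\{r\ge1:J_r(h)\ne0\}$.

For an integer $\tau\ge0$, let $\widetilde Z=\sum_{j>\tau}a_j\varepsilon_{-j}$ and $h_\tau(z)=E\,h(z+Z-\widetilde Z)$. Lemma 1 also applies to the density $\widetilde\varphi$ of $\widetilde Z$, and Fubini's theorem gives
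$$J_r(h)=(-1)^r\int h_\tau(z)\widetilde\varphi^{(r)}(z)\,dz. \tag{2.4}$$
Under the condition of Ho and Hsing, integration by parts turns (2.4) into their coefficient $E\,h_\tau^{(r)}(\widetilde Z)$, all the products involved being integrable by Lemma 1. So our definition extends theirs.

Let $\chi(v)=E\,e^{iv\varepsilon}$. We call the moving average *regular* if at least one of the following holds.

$\mathbb A_1$: $\limsup_{|v|\to\infty}|\chi(v)|<1$;

$\mathbb A_2$: $a_{j+1}-a_j=O(a_j/j)$.

Condition $\mathbb A_1$ holds if the law of $\varepsilon$ has an absolutely continuous component. Condition $\mathbb A_2$ holds for $a_j=j^{-\beta}$ and for fractional ARIMA models, whatever the innovations.

For $2\le q\le\infty$ and a fixed $\tau\ge0$, define
$$\|h\|_*=\|h(Z)\|_2+\|h_\tau(\widetilde Z)\|_q$$
in the regular case. Otherwise we require $h_\tau$ to be locally absolutely continuous and add the term $\|h_\tau'(\widetilde Z)\|_2$. The main case is the regular one with $\tau=0$, where $\|h\|_*<\infty$ just means $\|h(Z)\|_q<\infty$. Finally, put
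$$S_n(h)=\sum_{t=1}^nh(Z_t),\qquad R_{n,k}(h)=S_n(h)-\sum_{r=0}^kJ_r(h)Y_{n,r}.$$

**Proposition.** *Suppose $E|\varepsilon|^p<\infty$ for some $p\ge2$. Let $2\le q\le\infty$, $k\in\mathbb N$ and $\theta<\min(\rho,1/2,(k+1)\alpha/2)$. Then*
$$E|R_{n,k}(h)|\le C\|h\|_*\,n^{1-\theta},$$
*where $C$ depends on neither $n$ nor $h$. In the regular case this also holds for $1<q<2$, with $\|h(Z)\|_q$ in place of $\|h\|_*$.*

Now fix distinct points $\mathbf x_1,\ldots,\mathbf x_l$ and write $J_r(\mathbf y)=J_r(G(\cdot,\mathbf y))$. Let $m\le\infty$ be the smallest of the power ranks of $G(\cdot,\mathbf x_1),\ldots,G(\cdot,\mathbf x_l)$. The norming sequence is
$$c_n=\min\Big(a_{n,m},\sqrt{nb_n^d}\,\Big).$$
We use the following conditions, in which $\tau$ may depend on $\mathbf x$.

$\mathbb B_1$: $K$ is a bounded Borel function that vanishes outside $[-1,1]^d$, $\int K=1$, $b_n\to0$ and $nb_n^d\to\infty$;

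$\mathbb B_2(\mathbf x)$: $f$ and $g$ are continuous at $\mathbf x$, $f(\mathbf x)>0$, and $c_nE([g(\mathbf X)-g(\mathbf x)]K_n(\mathbf x-\mathbf X))\to0$;

$\mathbb B_3(\mathbf x)$: $\|G(Z,\mathbf y)-G(Z,\mathbf x)\|_2\to0$ as $\mathbf y\to\mathbf x$;

$\mathbb B_4(\mathbf x)$: $\|G(\cdot,\mathbf y)\|_*$ is bounded for $\mathbf y$ in a neighborhood of $\mathbf x$, and
$$\frac{c_n}{a_{n,r}}E\big([J_r(\mathbf X)-J_r(\mathbf x)]K_n(\mathbf x-\mathbf X)\big)\to0\qquad\text{for }1\le r\le m,\ r\alpha<1; \tag{2.5}$$

$\mathbb B_4^*(\mathbf x)$: $\|G(\cdot,\mathbf x)\|_*<\infty$ and $c_n\|G_n(Z,\mathbf x)-f_n(\mathbf x)G(Z,\mathbf x)\|_1\to0$.

For large bandwidths, (2.5) is condition (3.1) of Csörgő and Mielniczuk (2000). By (2.3), it follows from $\mathbb B_1$–$\mathbb B_3$ when $m=1$.

## 3. Results

The first theorem covers both parts of the dichotomy and the borderline between them. Put $\sigma^2(\mathbf x)=E(G^2(Z,\mathbf x))\int K^2/f(\mathbf x)$.

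**Theorem 1.** *Let $E|\varepsilon|^p<\infty$ for some $p\ge2$, and let $2\le q\le\infty$. Assume $\mathbb B_1$ and, for each $j$, conditions $\mathbb B_2(\mathbf x_j)$, $\mathbb B_3(\mathbf x_j)$ and one of $\mathbb B_4(\mathbf x_j)$, $\mathbb B_4^*(\mathbf x_j)$. Suppose that $c_n/a_{n,m}\to\lambda$, $c_n/\sqrt{nb_n^d}\to\mu$ and*
$$c_n=O(n^\theta)\quad\text{for some }\theta<\min(\rho,1/2). \tag{3.1}$$
*Then*
$$c_n\big(\widehat g_n(\mathbf x_j)-g(\mathbf x_j)\big)_{j=1}^l\xrightarrow{\mathcal D}\big(\lambda J_m(\mathbf x_j)Y_m^*+\mu\,\sigma(\mathbf x_j)N_j\big)_{j=1}^l, \tag{3.2}$$
*where $N_1,\ldots,N_l$ are standard normal and $Y_m^*,N_1,\ldots,N_l$ are independent. The first term is absent if $m\alpha\ge1$. If $\mu=0$ and $\mathbb B_4(\mathbf x_j)$ holds, then $\mathbb B_3(\mathbf x_j)$ is not needed.*

Large bandwidths give $(\lambda,\mu)=(1,0)$ and small ones give $(0,1)$. If $m\alpha<1$ and $\rho>m\alpha/2$, then (3.1) holds for all bandwidths.

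To recover the theorems of Csörgő and Mielniczuk (2000), take $q=4$. Their conditions on $K$, $f$ and $g$ make the bias $O(b_n^2)=o(1/c_n)$, which gives $\mathbb B_2$. In their Theorem 1, conditions $\mathbb C_0^*$, $\mathbb C_5$ and their (3.1) give $\mathbb B_4$. In their other theorems, $\mathbb C_0$, $\mathbb C_4$, $\mathbb C_6$, $\mathbb C_7$ and Taylor's formula give $\mathbb B_3$ and $\mathbb B_4^*$. Their bandwidths satisfy $c_n=O(n^{2/(d+4)})$, while $\rho>\frac34(1-2/p)$. So for every rank, five moments of $\varepsilon$ can replace their $\max(8,2m)$, and four suffice if $d\ge2$.

Theorem 1 also reaches new models. Consider the regular case with $m\alpha<1$. For errors that are merely square integrable, as in the Gaussian theory, it is enough that $p>1/(\beta(1-m\alpha))$. If $m=1$ and $q>1/(1-\beta)$, finite innovation variance is enough. The latter covers binary responses $Y_i=\mathbf 1\{Z_i\le s(\mathbf X_i)\}$ with continuous $s$ and $\varphi(s(\mathbf x_1))>0$, subject to $\mathbb B_1$ and $\mathbb B_2$.

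For large bandwidths the errors need not have a variance.

**Theorem 1\*.** *Let the moving average be regular, let $E|\varepsilon|^p<\infty$ for some $p\ge2$, and let $1<q<2$. Assume $\mathbb B_1$. At each $\mathbf x_j$ assume $\mathbb B_2$, (2.5) and local boundedness of $\|G(Z,\cdot)\|_q$. If $\rho>m\alpha/2$ and $a_{n,m}=o((nb_n^d)^{1-1/q})$, then*
$$a_{n,m}\big(\widehat g_n(\mathbf x_j)-g(\mathbf x_j)\big)_{j=1}^l\xrightarrow{\mathcal D}Y_m^*\big(J_m(\mathbf x_j)\big)_{j=1}^l .$$

The converse results need only the simplest model,
$$g=0,\qquad G(z,\mathbf y)=h(z),\qquad E\,h(Z)=0. \tag{3.3}$$
In them we assume $\mathbb B_1$ and fix a point $\mathbf x$ at which $f$ is continuous and positive. Let $\ell(t)=\#\{j:a_jt>1\}$ and $\ell_n=\ell(n^{1/p})$. The function $\ell$ varies regularly with index $1/\beta$, so $(n/\ell_n)^{1-1/q}=n^{\rho+o(1)}$.

**Theorem 2.** *Let $\{a_j\}$ be as in (1.2), $p\ge2$, $1<q\le\infty$ and $m\in\mathbb N$. If $q<2$, assume $c_n=O((nb_n^d)^{1-1/q})$. Suppose that*
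$$c_n\ge(n/\ell_n)^{1-1/q}\log^6n\quad\text{for all large }n. \tag{3.4}$$
*Then there are a symmetric innovation law with a smooth density and $E|\varepsilon|^p<\infty$, and a function $h$ of power rank $m$ with $\|h(Z)\|_q<\infty$, such that $c_n\widehat g_n(\mathbf x)$ is not stochastically bounded in the model (3.3).*

In particular, if $\rho<m\alpha/2<1/2$, both parts of the dichotomy can fail. The theorem concerns what moments alone imply, and particular functions or innovation laws may behave better.

**Corollary.** *Fix $\beta$, $m$, $p$ and $q$ with $m\alpha<1$, $p\ge2$ and $2\le q\le\infty$. Then (3.2) holds in every model with these parameters that satisfies the assumptions of Theorem 1 other than (3.1) if and only if*
$$\Big(1-\frac1q\Big)\Big(1-\frac1{p\beta}\Big)>\frac{m\alpha}2 .$$
*The same is true within the class of regular models.*

In the case of equality the counterexample uses a suitable $L_0$. We do not decide that case for each prescribed $L_0$.

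The last result explains the derivative in $\|\cdot\|_*$ in the irregular case.

**Theorem 3.** *Let $P(\varepsilon=\pm1)=1/2$, $\beta\in(1/2,1)$ and $m\in\mathbb N$. There are coefficients $a_j\sim j^{-\beta}$ and a bounded continuous $h$ of power rank $m$ such that $c_n\widehat g_n(\mathbf x)$ is not stochastically bounded in the model (3.3).*

## 4. Proofs

Positive constants $C$ and $c$ may change from line to line, and $a_j=0$ for $j\le0$. Fix $c_0>0$ such that $|\chi(v)|\le e^{-v^2/4}$ for $|v|\le c_0$. Fix $j_0$ such that $0<a_j\le2a_i$ for $j\ge i\ge j_0$, and $a_j\ge a_i/2$ if in addition $j\le2i$.

For large $|v|$, let $j_v$ be the last index with $|v|a_j>c_0$. Since $ja_j\to\infty$, we have $j_v\ge|v|$. On the range $j_v<j\le2j_v$, which we call the block of $v$, we have $c_0/2<|v|a_j\le c_0$, and so $|\chi(a_jv)|\le e^{-c}$. If $s\ge j_0$ and $|v|a_s\le c_0/4$, the block lies below $s$. Hence $\chi_s(v)=\prod_{j\le s}\chi(a_jv)$ satisfies
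$$|\chi_s(v)|\le Ce^{-c|v|}\qquad\text{if } s=\infty,\ \text{ or if } s\ge j_0\text{ and }|v|a_s\le c_0/4. \tag{4.1}$$
If $|v|\ge s\ge1$, the block lies above $s$. By Fourier inversion, $\sum_{j>s}a_j\varepsilon_{-j}$ therefore has a density bounded by $Cs$.

Let $E_u$ denote conditional expectation given $\{\varepsilon_i:i<u\}$, and let $\mathcal P_u=E_{u+1}-E_u$. If $\xi_t=\xi(\varepsilon_{t-1},\varepsilon_{t-2},\ldots)$ and $0\le s<s'$, then
$$\Big\|\sum_{t=1}^n(E_{t-s}\xi_t-E_{t-s'}\xi_t)\Big\|_2\le\sqrt{2ns'}\,\|E_{-s}\xi_0\|_2, \tag{4.2}$$
because terms at distance at least $s'$ are orthogonal.

**Proof of Lemma 1.** About half of each block is even and half is odd. So the sums over even and over odd $j$ in (1.2) have exponentially decaying characteristic functions. Thus $\varphi=\varphi_1*\varphi_2$, where all derivatives of the densities $\varphi,\varphi_1,\varphi_2$ are bounded and square integrable.

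It suffices to prove (2.2) for $0<\delta=|v|\le1$. With $\psi_1=\varphi_1$ and $\psi_2=\varphi_2(z-\cdot)$ we have $\varphi(z+w)=\int\psi_1(x)\psi_2(x-w)\,dx$. Partition the line into intervals $I$ of length $\delta$, and let $I^*$ be the concentric interval of length $3\delta$. Let $Q_i$ be the Taylor polynomial of $\psi_i$ of degree $A-1$ at the center of $I$, and put $s_{i,I}=\|\psi_i\|_{L^2(I^*)}+\|\psi_i^{(A)}\|_{L^2(I^*)}$.

The integral form of the remainder gives $\|\psi_i-Q_i\|_{L^2(I^*)}\le C\delta^As_{i,I}$. Since $\psi_i\ge0$, for $w\in\{0,v\}$ we get
$$\Big|\int_I\psi_1(x)\psi_2(x-w)\,dx-\int_I|Q_1(x)Q_2(x-w)|\,dx\Big|\le C\delta^As_{1,I}s_{2,I}.$$
A product of nonzero polynomials is nonzero. Scaling and compactness therefore give
$$\int_I|Q_1(x)Q_2(x-v)|\,dx\le\delta\sup_{I^*}|Q_1|\sup_{I^*}|Q_2|\le C\int_I|Q_1Q_2|,$$
with $C$ depending only on $A$. Also $\sum_Is_{1,I}s_{2,I}\le C$ by the Cauchy–Schwarz inequality. Summing over $I$ proves (2.2).

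By (2.2) and Taylor's formula, for every $\delta>0$ the polynomial $\sum_{r<A}\varphi^{(r)}(z)\delta^rw^r/r!$ is bounded by $C(\varphi(z)+\delta^A)$ on $|w|\le1$. Its coefficients then obey a bound of the same form. Taking $\delta=\varphi(z)^{1/A}$, or letting $\delta\to0$ if $\varphi(z)=0$, we obtain $|\varphi^{(r)}|\le C\varphi^{1-r/A}$ for $r<A$. If $A\ge2rs$, this gives $\int|\varphi^{(r)}/\varphi|^s\varphi\le C\int\varphi^{1/2}$, which is finite because $E(Z^2)<\infty$. ∎

Under $\mathbb A_2$ we need a bivariate version of (4.1).

**Lemma 2.** *Let $\Phi_s(u,v)=E\exp(iuZ_0+ivZ_s)$. Under $\mathbb A_2$ we have $|\Phi_s(u,v)|\le C\exp(-c\sqrt{|u|+|v|})$, uniformly in $s\ge j_0$.*

**Proof.** We may assume that $|u|+|v|$ is large. We have $\Phi_s(u,v)=\chi_s(v)\prod_{j\ge1}\chi(w_j)$, where $w_j=ua_j+va_{j+s}$. If $|v|\le|u|/4$, then $c_0/8\le|w_j|\le c_0$ on the block of $2u$, and the bound follows. So let $|v|>|u|/4$. By (4.1) we may also assume $|v|a_s>c_0/4$.

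For an integer $T\ge s$, put $x=u+v$, $y=vs/T$ and $\Omega(T)=a_T(|x|+|y|)$. Since $w_j=xa_j-v(a_j-a_{j+s})$, condition $\mathbb A_2$ gives $|w_j|\le C_1\Omega(T)$ for $T\le j<4T$. By telescoping and regular variation, for $i=0,1$,
$$\sum_{2^iT\le j<2^{i+1}T}w_j=Ta_T\Big[\big(2^{i(1-\beta)}\kappa_1+o(1)\big)x-\big(2^{-i\beta}\kappa_2+o(1)\big)y\Big]\quad\text{as }T/s\to\infty.$$
Here $\kappa_1=\int_1^2t^{-\beta}dt$, $\kappa_2=1-2^{-\beta}$, and the $o(1)$ terms do not involve $u$ or $v$. The two limiting linear forms in $(x,y)$ are linearly independent. Hence there is an integer $D$ such that $\sum_{T\le j<4T}|w_j|\ge cT\Omega(T)$ for all $T\ge Ds$.

Let $T$ be the least integer with $T\ge Ds$ and $C_1\Omega(T)\le c_0$. The Cauchy–Schwarz inequality gives $|\Phi_s(u,v)|\le\exp(-cT\Omega^2(T))$. From $\Omega(T)\ge c|v|/T^2$ we get $T\ge c\sqrt{|v|}$. If $T>Ds$, then $\Omega(T)\ge\Omega(T-1)/4\ge c$. If $T=Ds$, then $\Omega(T)\ge|v|a_{Ds}/D\ge c$. ∎

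**Proof of the Proposition.** Steps 1–4 treat $q\ge2$. The case $q=\infty$ follows from that of large finite $q$, so let $q<\infty$. If $\tau>0$, apply (4.2) with $s=0$ and $s'=\tau$ to the summands of $R_{n,k}(h)$. By (2.4), this replaces $R_{n,k}(h)$ by the corresponding remainder for $h_\tau$ and the moving average with coefficients $a_j\mathbf 1\{j>\tau\}$, with an error of at most $C\sqrt n\|h(Z)\|_2$. So we may assume that $\tau=0$, $\|h\|_*=1$ and $n$ is large.

Take $\gamma>0$ so small that $\nu=1/\beta+\gamma<2$, and put $\delta=n^{-\gamma}$. Note that $\sum|a_j|^\nu<\infty$. We write $U\lesssim V$ if $U\le Cn^{C'\gamma}V$, where neither constant depends on $n$ or $h$, and $C'$ does not depend on $\gamma$. It suffices to prove
$$E|R_{n,k}(h)|\lesssim n^{1/2}+n^{1-(k+1)\alpha/2}+n^{1-\rho}. \tag{4.3}$$

*Step 1: truncation and smoothing.* Put
$$\bar h(z)=\min\big(1,(2-|z|/n^2)^+\big)\max\big(-n^2,\min(h(z),n^2)\big).$$
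Then $|h-\bar h|\le|h|$ and $P(h(Z)\ne\bar h(Z))\le Cn^{-4}$. Hölder's inequality gives $\|(h-\bar h)(Z)\|_{4/3}\le C/n$, so $E|R_{n,k}(h-\bar h)|\le C$ by (2.3). Also $|\bar h|\le|h|$, and $|\bar h'|\le|h'|+|h|$ in the irregular case. We may therefore assume that $|h|\le n^2$, that $h=0$ outside $[-2n^2,2n^2]$, and that $\|h\|_*\le2$.

By (2.2) with $A\gamma\ge2q+2$,
$$E|h(Z-\delta w)|^q=\int|h(y)|^q\varphi(y+\delta w)\,dy\le C(1+|w|^A).$$
Let $\psi$ be a real Schwartz function whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\psi_\delta=\delta^{-1}\psi(\cdot/\delta)$, $F=h*\psi_\delta$, $H=h-F$ and
$$F_i(z)=\max_{r\le k+2}\ \sup_{|v|\le i\delta}|F^{(r)}(z+v)|,\qquad i=1,2.$$
Since $F^{(r)}(z+v)=\delta^{-r}\int h(z-\delta w)\psi^{(r)}(w+v/\delta)\,dw$, Minkowski's inequality yields
$$\|F_2(Z)\|_q\lesssim1,\qquad \sup F_2\lesssim n^2. \tag{4.4}$$

*Step 2: high frequencies.* We show that $E|R_{n,k}(H)|\lesssim\sqrt n$. We have $\int|H|\le Cn^4$, $\int H^2\le Cn^6$ and $\|H(Z)\|_2\lesssim1$, and the Fourier transform of $H$ vanishes on $[-1/\delta,1/\delta]$. Parseval's identity and (4.1) give $|J_r(H)|\le C/n$ for $0\le r\le k$. It remains to prove $\|S_n(H)\|_2\lesssim\sqrt n$.

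Under $\mathbb A_2$ this follows from Lemma 2, because for $s\ge j_0$,
$$|E(H(Z_0)H(Z_s))|\le Cn^8\iint_{|u|\ge1/\delta}|\Phi_s(u,v)|\,du\,dv\le C/n.$$

In the other two cases it is enough to prove
$$\|E_{-s}H(Z)\|_2\lesssim s^{-1/2},\qquad1\le s\le2n. \tag{4.5}$$
Indeed, apply (4.2) to consecutive members of $0,1,2,4,\ldots,s^*$, where $n\le s^*\le2n$, and bound $\sum_tE_{t-s^*}H(Z_t)$ by the triangle inequality. Each of these $O(\log n)$ pieces is $\lesssim\sqrt n$. The bound (4.5) is trivial for $s<\delta^{-2}$, so let $s\ge\delta^{-2}$.

Under $\mathbb A_1$ we have $\sup_{|v|\ge c_0}|\chi(v)|<1$. If $|v|\ge1/\delta$, then $|v|a_j\ge c_0$ for $j_0\le j\le1/\delta$, and so $|\chi_s(v)|\le Ce^{-c/\delta}$. Plancherel's theorem and the density bound after (4.1) give $\|E_{-s}H(Z)\|_2^2\le Csn^6e^{-c/\delta}$. This implies (4.5).

In the irregular case, we first claim that for every $A$,
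$$\|h(Z+v)-h(Z)\|_2^2\le C(v^2+n^6|v|^A).$$
The set where $\varphi(z)<2C_A|v|^A$ contributes at most $C|v|^A\int h^2$. Off this set, (2.2) gives $\varphi(z)\le2C_A\varphi(z+tv)$ for $0\le t\le1$. There we use $|h(z+v)-h(z)|^2\le v^2\int_0^1h'(z+tv)^2dt$, and the claim follows.

Put $\eta=s^{-1/2}\le\delta$. With $(A-2)\gamma\ge6$, the claim gives $\|(h-h*\psi_\eta)(Z)\|_2\le C\eta$. The rest of $H$ is $h*\psi_\eta-F$, whose Fourier transform is supported in $1/\delta\le|v|\le2\sqrt s$. Since $\sqrt s\,a_s\to0$, (4.1) applies on this set. By Fourier inversion, $|E_{-s}(h*\psi_\eta-F)(Z)|\le Cn^4e^{-c/\delta}$. This proves (4.5).

*Step 3: an exact expansion.* We iterate a first-order approximation of martingale differences, an idea of Ho and Hsing (1996, 1997) developed by Wu (2006). For $0\le r\le k$ and $u<t$, set
$$\Delta^r_{t,u}=\mathcal P_uF^{(r)}(Z_t)-a_{t-u}\varepsilon_uE_uF^{(r+1)}(Z_t).$$
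As $F$ is a Schwartz function, $E\,F^{(r)}(Z)=J_r(F)$. So for $s\le t$,
$$E_sF^{(r)}(Z_t)=J_r(F)+\sum_{u<s}\Delta^r_{t,u}+\sum_{u<s}a_{t-u}\varepsilon_uE_uF^{(r+1)}(Z_t).$$
Starting from $r=0$ and $s=t$, substitute this identity into itself $k$ times and sum over $t$. The result is
$$R_{n,k}(F)=\sum_{r=0}^k\sum_{j\ge1}\sum_{t=1}^ne_r(t,t-j)\Delta^r_{t,t-j}+U_n, \tag{4.6}$$
where $e_0=1$,
$$e_r(t,u)=\sum_{u<u_r<\cdots<u_1<t}\ \prod_{i=1}^ra_{t-u_i}\varepsilon_{u_i},$$
$$U_n=\sum_{u_{k+1}<\cdots<u_1}\ \sum_{t=1}^n\Big(\prod_{i=1}^{k+1}a_{t-u_i}\varepsilon_{u_i}\Big)E_{u_{k+1}}F^{(k+1)}(Z_t).$$

For fixed $r$, variables of the form $\varepsilon_{u_1}\cdots\varepsilon_{u_r}\mathcal P_u\xi$, with $u<u_r<\cdots<u_1$ and arbitrary $\xi\in L^2$, are orthogonal for distinct index tuples. To see this, integrate out the common leading innovations and then the largest remaining one. This orthogonality justifies the rearrangements above in $L^2$. It also gives
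$$\|U_n\|_2^2\le\|F_2(Z)\|_2^2\sum_{s,t=1}^n\Big(\sum_j|a_ja_{j+|t-s|}|\Big)^{k+1}\lesssim n+n^{2-(k+1)\alpha}. \tag{4.7}$$

In Step 4 we split $\Delta^r_{t,t-j}=\Delta_j'+\Delta_j''$, where both parts are stationary in $t$ and lie in the range of $\mathcal P_{t-j}$, so that
$$\sum_j\|\Delta_j'\|_2\lesssim1+n^{1/2-\rho},\qquad\sum_j\|\Delta_j''\|_1\lesssim n^{-\rho}. \tag{4.8}$$
The factor $e_r(t,t-j)$ is independent of both parts and is bounded in $L^2$. By orthogonality in $t$, the first parts contribute at most $C\sqrt n\sum_j\|\Delta_j'\|_2$ to the $L^1$ norm of (4.6). The second parts contribute at most $Cn\sum_j\|\Delta_j''\|_1$. Thus (4.3) follows from Step 2, (4.7) and (4.8).

*Step 4: proof of (4.8).* Let $B_j=\{|a_j\varepsilon_{t-j}|>\delta\}$, $\mathcal N=\sum_j\mathbf 1_{B_j}$ and $\omega_j=\|F_2(Z_t)\mathbf 1_{B_j}\|_q$. The $B_j$ are independent and $E\mathcal N\le C\delta^{-2}$, so $Ee^{\mathcal N}\le\exp(C\delta^{-2})$. Hence $E(\mathcal N\mathbf 1\{\mathcal N>\delta^{-3}\})$ decreases faster than every power of $n$. By (4.4),
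$$\sum_j\omega_j^q=E(F_2^q(Z_t)\mathcal N)\lesssim1,\qquad\text{and likewise}\qquad\sum_j\|F_2(Z_t)\mathbf 1_{B_j}\|_2^2\lesssim1. \tag{4.9}$$

At most $C\delta^{-2}$ lags have $|a_j|>\delta/2$. For these take $\Delta_j''=0$ and use $\|\Delta_j'\|_2\le C\|F_2(Z)\|_2$. All sums below run over the other lags.

For such a lag put $u=t-j$, $x=a_j\varepsilon_u$ and $V=Z_t-x$. The variables $V$ and $x$ are independent, $P(|x|\le\delta)\ge3/4$, and $F_1(V)\le F_2(Z_t)$ when $|x|\le\delta$. Therefore $\|F_1(V)\|_2\lesssim1$. With $Q=F^{(r)}(Z_t)-F^{(r)}(V)-xF^{(r+1)}(V)$, we have
$$\Delta^r_{t,u}=\mathcal P_uQ+xE_u\big[F^{(r+1)}(V)-F^{(r+1)}(Z_t)\big]. \tag{4.10}$$
Taylor's formula off $B_j$ and the triangle inequality on $B_j$ give
$$|Q|\le2F_1(V)|x/\delta|^\nu+F_2(Z_t)\mathbf 1_{B_j},$$
$$|F^{(r+1)}(V)-F^{(r+1)}(Z_t)|\le F_1(V)|x/\delta|+F_2(Z_t)\mathbf 1_{B_j}.$$
So the last term of (4.10) has $L^2$ norm $\lesssim a_j^2+|a_j|\,\|F_2(Z_t)\mathbf 1_{B_j}\|_2$. By (4.9), these norms have sum $\lesssim1$.

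Let $M=n^{1/p}$ and $\Delta_j''=\mathcal P_u(Q\mathbf 1\{|\varepsilon_u|>M\})$. We have $E(|\varepsilon|^\nu\mathbf 1\{|\varepsilon|>M\})\le CM^{\nu-p}$, and hence $P(B_j\cap\{|\varepsilon_u|>M\})\lesssim|a_j|^\nu M^{\nu-p}$. Apply Hölder's inequality first to the expectation and then to the sum. With (4.9) this gives
$$\sum_j\|\Delta_j''\|_1\lesssim M^{\nu-p}+\sum_j\omega_j\big(|a_j|^\nu M^{\nu-p}\big)^{1-1/q}\lesssim M^{(\nu-p)(1-1/q)}\lesssim n^{-\rho}.$$

It remains to sum the norms
$$\|Q\mathbf 1\{|\varepsilon_u|\le M\}\|_2\lesssim|a_j|^\nu(1+M^{\nu-p/2})+\omega_jP(B_j)^{1/2-1/q}\,\mathbf 1\{|a_j|M>\delta\}.$$
Since $1/(p\beta)\le1-\rho$, the first terms have sum $\lesssim1+n^{1/2-\rho}$. For the second terms put $\kappa=(1/2-1/q)/(1-1/q)$. When $1/M<|a_j|/\delta\le1$,
$$P(B_j)^\kappa\le C|a_j/\delta|^{p\kappa}\le C|a_j/\delta|^\nu(1+M^{\nu-p\kappa}).$$
By Hölder's inequality and (4.9), the second terms have sum $\lesssim1+M^{(\nu-p\kappa)(1-1/q)}\lesssim1+n^{1/2-\rho}$. This proves (4.8).

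*Step 5: the case $1<q<2$.* Let $\|h(Z)\|_q=1$ and $D=1-1/(p\beta)$. Put $h_1=h\mathbf 1\{|h|\le n^{D/q}\}$ and $h_2=h-h_1$. Then $\|h_1(Z)\|_2\le n^{D/q-D/2}$, and $\|h_2(Z)\|_s\le n^{D/q-D/s}$ for $1<s<q$.

Choose $k'\ge k$ with $(k'+1)\alpha\ge1$. Apply the case $q=2$ to $h_1$, and (2.3) with $s$ close to 1 to $h_2$. This gives $E|R_{n,k'}(h)|\le Cn^{1-\theta}$. Finally, $\|Y_{n,r}\|_2\le Cn^{1-\theta}$ for $k<r\le k'$, by the computation in (4.7). ∎

**Proof of Theorem 1.** We condition on the latent process, as Csörgő and Mielniczuk (1999) do. For $\mathbf x\in\{\mathbf x_1,\ldots,\mathbf x_l\}$, write
$$\widehat f_n(\mathbf x)[\widehat g_n(\mathbf x)-g(\mathbf x)]=D_n(\mathbf x)+W_n(\mathbf x)+n^{-1}S_n(G_n(\cdot,\mathbf x)), \tag{4.11}$$
where
$$D_n(\mathbf x)=\frac1n\sum_{i=1}^nK_n(\mathbf x-\mathbf X_i)[g(\mathbf X_i)-g(\mathbf x)],$$
$$W_n(\mathbf x)=\frac1n\sum_{i=1}^n\big[K_n(\mathbf x-\mathbf X_i)G(Z_i,\mathbf X_i)-G_n(Z_i,\mathbf x)\big].$$
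By $\mathbb B_1$ and $\mathbb B_2$, $\widehat f_n(\mathbf x)\to f(\mathbf x)$ in probability, $c_nED_n\to0$ and $\operatorname{Var}D_n=o(1/(nb_n^d))$. So $c_nD_n=o_P(1)$.

Let $k$ be the largest integer with $k\le m$ and $k\alpha<1$. Either $k=m$ and $c_n\le n^{k\alpha/2+o(1)}$, or $(k+1)\alpha\ge1$. In both cases (3.1) provides a $\theta$, admissible in the Proposition, with $c_n=o(n^\theta)$. We claim that
$$\frac{c_n}nS_n(G_n(\cdot,\mathbf x))=f_n(\mathbf x)J_m(\mathbf x)\frac{c_n}nY_{n,m}+o_P(1), \tag{4.12}$$
the first term on the right being absent if $m\alpha\ge1$.

Under $\mathbb B_4$, integrate $R_{n,k}(G(\cdot,\mathbf y))$ against $K_n(\mathbf x-\mathbf y)f(\mathbf y)\,d\mathbf y$. By Fubini's theorem and the Proposition, the integral is $O(n^{1-\theta})$ in $L^1$. Now (4.12) follows from (2.5), since $J_0(\mathbf X)=0$ almost surely and $J_r(\mathbf x)=0$ for $1\le r<m$. Under $\mathbb B_4^*$ we may replace $G_n(\cdot,\mathbf x)$ by $f_n(\mathbf x)G(\cdot,\mathbf x)$. Since $E\,G_n(Z,\mathbf x)=0$, the same condition forces $J_0(\mathbf x)=0$, and the Proposition applies directly.

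Given the innovations, the summands of $W_n$ are independent and centered. Thus $EW_n^2=O(1/(nb_n^d))$, which with (2.1) completes the proof if $\mu=0$. Under $\mathbb B_3$, the same variance computation gives
$$\sqrt{nb_n^d}\,W_n(\mathbf x)=\sqrt{b_n^d/n}\,\sum_{i=1}^nG(Z_i,\mathbf x)\big[K_n(\mathbf x-\mathbf X_i)-f_n(\mathbf x)\big]+o_P(1).$$
By the ergodic theorem, the conditional variance of the main term tends almost surely to $f^2(\mathbf x)\sigma^2(\mathbf x)$. The conditional covariances for distinct points tend to zero, since the kernels eventually have disjoint supports. With $\Gamma_i=\max_j|G(Z_i,\mathbf x_j)|$, each conditional Lindeberg sum is at most
$$Cn^{-1}\sum_{i=1}^n\Gamma_i^2\,\mathbf 1\big\{\Gamma_i>c\sqrt{nb_n^d}\big\},$$
which tends to zero almost surely, again by the ergodic theorem. So the conditional characteristic function of the $l$ main terms converges almost surely to that of $(f(\mathbf x_j)\sigma(\mathbf x_j)N_j)_{j=1}^l$. Since $Y_{n,m}$ is a function of the innovations, (2.1), (4.11) and (4.12) yield (3.2) with the stated independence. ∎

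**Proof of Theorem 1\*.** Here $c_n=a_{n,m}$ for large $n$. The treatment of $D_n$ and the proof of (4.12) are unchanged. Von Bahr and Esseen (1965) showed that $E|\sum\xi_i|^q\le2\sum E|\xi_i|^q$ for independent centered $\xi_i$ and $1\le q\le2$. Applied conditionally, this gives $E|W_n|^q\le C(nb_n^d)^{1-q}$. Hence $c_nW_n=o_P(1)$. ∎

Both counterexamples come from the uniform boundedness principle. Let $\mathcal B$ be either $L^q(\varphi(z)dz)$ or the space of bounded continuous functions. The functions $\varphi,\varphi',\ldots,\varphi^{(m)}$ are integrable, and their Fourier transforms show that they are linearly independent. So there are bounded continuous $w_0,\ldots,w_m$ with $J_r(w_s)=\mathbf 1\{r=s\}$ for $0\le r,s\le m$. Put $h^\circ=h-\sum_{r<m}J_r(h)w_r$.

**Lemma 3.** *In the setting of Theorem 2 or 3, suppose that $c_n\widehat g_n(\mathbf x)$ is stochastically bounded in (3.3) for every centered $h\in\mathcal B$ of power rank $m$. Then the family $\{c_nS_n(h^\circ)/n: n\in\mathbb N,\ \|h\|_{\mathcal B}\le1\}$ is tight.*

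**Proof.** The two preceding proofs show that $c_nW_n=O_P(1)$. By (4.11), $c_nS_n(h)/n=O_P(1)$ for every centered $h\in\mathcal B$ of rank $m$. Every $h^\circ$ is a difference of two such functions, namely $h^\circ+tw_m$ and $tw_m$ for large $t$. So the continuous linear maps $h\mapsto c_nS_n(h^\circ)/n$ from $\mathcal B$ into $L^0(P)$ are pointwise bounded. A pointwise bounded family of continuous linear maps from a Banach space into a topological vector space is equicontinuous (Rudin (1991, Theorem 2.6)). This is the assertion. ∎

**Proof of Theorem 2.** As in Surgailis (2004), one large innovation displaces a long run of the $Z_t$. We make such innovations very sparse in size, so that $h$ can be large on the run at little cost in $L^q$.

Let $n_1=100$, $n_{k+1}=\lceil e^{n_k}\rceil$ and $t_k=(n_k/\log n_k)^{1/p}$. Let $\zeta$ take each value $\pm t_k$ with probability $1/(2n_k)$, and be zero otherwise. Then $E\zeta^2\le E|\zeta|^p=\sum_k1/\log n_k<1$. Let $\varepsilon$ be the sum of $\zeta$ and an independent centered normal variable of variance $1-E\zeta^2$. This law is symmetric, has a smooth density and satisfies $\mathbb A_1$. For large $k$ put
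$$n=n_k,\qquad u=\log^2n,\qquad h_k(z)=\operatorname{sign}(z)\,\mathbf 1\{|z|>2u\}.$$

We first bound the size of $h_k$. Write $Z=Z'+Z''$, where $Z''$ is the moving average of the variables $\zeta_i\mathbf 1\{|\zeta_i|\ge t_k\}$. The innovations of $Z'$ are sub-Gaussian with variance proxy at most $1+t_{k-1}^2\le1+\log n$. Hence $P(|Z'|>u)\le2\exp(-c\log^3n)$. Truncation, symmetry, Chebyshev's inequality and Karamata's theorem give
$$P(|Z''|>1)\le\sum_{i\ge k}\frac1{n_i}\sum_j\min(1,a_j^2t_i^2)\le C\sum_{i\ge k}\frac{\ell(t_i)}{n_i}\le C\frac{\ell_n}n .$$
Therefore
$$\|h_k(Z)\|_s\le C(\ell_n/n)^{1/s},\qquad1\le s\le\infty. \tag{4.13}$$

Suppose the theorem fails for this innovation law. Then Lemma 3, (4.13) and (3.4) give $S_n(h_k^\circ)=O_P(\ell_n/\log^6n)$. By symmetry $J_0(h_k)=0$. By the Proposition, there is an $\eta>0$ such that $S_n(w_r)=O_P(n^{1-\eta})$ for $1\le r<m$. By (2.3) and (4.13) with $s$ close to 1, $|J_r(h_k)|\le C\ell_nn^{\eta/2-1}$. Consequently
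$$S_n(h_k)=O_P(\ell_n/\log^6n). \tag{4.14}$$

We now contradict (4.14). Let $\Lambda=\{j:a_jt_k>3u\}$. Then $\Lambda\subset[1,n/2]$, because $p\beta>1$. Since $\ell$ has index less than 2, Potter's bounds give $|\Lambda|\ge c\ell_n/\log^5n$.

Let $A_i$ be the event that $i$ is the only index in $[1,n/2]$ with $|\zeta_i|=t_k$. These events are disjoint, and $\sum_iP(A_i)\to e^{-1/2}/2$. Given $A_i$, the variables $V_t=Z_t-a_{t-i}\zeta_i$ are centered, have bounded variances and are independent of the sign of $\zeta_i$. According to that sign, $S_n(h_k)$ equals one of
$$S^\pm=\sum_{t=1}^nh_k(V_t\pm a_{t-i}t_k).$$
By Markov's inequality, with conditional probability at least $1/2$ we have $|V_{i+j}|\le u$ for at least half of the $j\in\Lambda$. Each such $j$ contributes 2 to $S^+-S^-$. As $h_k$ is nondecreasing, at most $j_0$ terms contribute negatively. So $S^+-S^-\ge|\Lambda|-2j_0$, and hence $\max|S^\pm|\ge|\Lambda|/3$. It follows that
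$$\liminf_{k\to\infty}P\big(|S_n(h_k)|\ge|\Lambda|/3\big)\ge e^{-1/2}/8,$$
contrary to (4.14). ∎

**Proof of the Corollary.** Sufficiency follows from Theorem 1, since $c_n\le a_{n,m}=n^{m\alpha/2+o(1)}$.

For necessity take $l=1$ and $b_n=1/\log(n+2)$, so that $c_n=a_{n,m}$ for large $n$. The model of Theorem 2 is regular and satisfies $\mathbb B_2$–$\mathbb B_4$, so we only need (3.4). It holds for every $L_0$ if $\rho<m\alpha/2$.

If $\rho=m\alpha/2$, take $L_0(x)=\exp(s\log^\kappa x)$, with $s=\pm1$ and $0<\kappa<1$. Then $\beta\log\ell_n=p^{-1}\log n+s\log^\kappa\ell_n+o(1)$. With (2.1) this gives
$$\log\big[a_{n,m}(\ell_n/n)^{1-1/q}\big]=s\Big[\frac{1-1/q}{\beta(p\beta)^\kappa}-m+o(1)\Big]\log^\kappa n.$$
Since $p\beta>1$, we can choose $\kappa$ so that the bracket has a nonzero limit. Taking $s$ to be the sign of that limit gives (3.4). ∎

**Proof of Theorem 3.** Put $u_k=2^{k!}$, $T_0=0$, $T_k=\lceil(u_k/k)^{1/\beta}\rceil$ and
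$$a_j=\lceil u_kj^{-\beta}\rceil/u_k\qquad\text{for }T_{k-1}<j\le T_k.$$
On this range the rounding error $r_j=a_j-j^{-\beta}$ lies in $[0,1/u_k)$. Hence $j^\beta r_j=O(1/k)$ and $a_j\sim j^{-\beta}$. Also $k(1-1/T_k)\le u_kT_k^{-\beta}\le k$, so that $u_kr_{T_k}\le k/T_k$.

The number $u_ka_j$ is an integer for every $j\le T_k$. Modulo 1, therefore, $u_k(Z_1-Z_0)$ equals $u_k\sum_{j\ge T_k}(a_{j+1}-a_j)\varepsilon_{-j}$. The variance of this sum is at most
$$Cu_k^2\sum_{j\ge T_k}\big(j^{-2\beta-2}+r_j^2\big)\le C\Big(\frac{k^2}{T_k}+u_k^2\sum_{i>k}u_i^{1/\beta-2}\Big)\to0 .$$

Let $h_k(z)=\sin(2\pi u_kz)$. For each fixed $n$ it follows that $S_n(h_k)/n-h_k(Z_1)\to0$ in probability as $k\to\infty$. By the Riemann–Lebesgue lemma, $J_r(h_k)\to0$ for every $r$, and $u_kZ_1$ modulo 1 converges in law to a uniform variable $U$. So for every $n$,
$$c_nS_n(h_k^\circ)/n\xrightarrow{\mathcal D}c_n\sin(2\pi U)\qquad\text{as }k\to\infty.$$
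Since $c_n\to\infty$, the family in Lemma 3 is not tight when $\mathcal B$ is the space of bounded continuous functions. The hypothesis of that lemma must therefore fail. ∎
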